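# Local Linear Confidence Intervals for Binary Responses and the Uniform Kernel: a Lattice Effect in the Interior but Not at the Boundary

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We study normal approximation confidence intervals for a regression function $m$ when the response is binary, the design is random and the local linear smoother uses the uniform kernel, so that Cramér's condition fails. The regression function and the design density are twice continuously differentiable, and the non-random bandwidth $h$ undersmooths. At the boundary the usual Edgeworth expansion of the coverage probability remains valid. In the interior there is an extra oscillating term, which is found explicitly. For $h$ proportional to $n^{-\gamma}$, $1/3\le\gamma<1$, this term invalidates the usual expansion at every value of $m(x)$ in $(0,1)$. Its order is then governed by the rational approximations to $m(x)$, and the coverage error is $O\{(nh)^{-1}\}$ if and only if $m(x)$ is badly approximable. On an interior interval where $m$ is non-linear and has non-vanishing slope, the best order that a common bandwidth can give the largest coverage error is $n^{-2/3}(\log n)^{5/3}$. At the boundary, the sandwich variance estimator gives $O(n^{-2/3})$.

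*Key words:* binary regression, coverage probability, Diophantine approximation, Edgeworth expansion, local linear smoother, uniform kernel

## 1. Introduction

Chen & Qin (2002) expanded the coverage probability of the normal approximation interval built on the local linear smoother. They found a coverage error of order $nh^5+h^2+(nh)^{-1}$ in the interior and $nh^5+h+(nh)^{-1}$ near the boundary, with optimal orders $n^{-2/3}$ and $n^{-1/2}$. The boundary term of order $h$ can be removed by empirical likelihood (Chen & Qin, 2000) or by a sandwich variance estimator (Calonico et al., 2018). These expansions rest on a version of Cramér's condition, and the papers just cited exclude the uniform kernel, for which Hall (1991) had anticipated that lattice methods would be needed. Calonico et al. (2022) admitted the uniform kernel when the design point and the response have a joint density, and in that case no lattice term appears. Expansions for kernel intervals in binary regression were considered by Rodríguez-Campos (1999).

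This paper asks what happens when neither the kernel nor the response supplies any smoothness, that is, when an unweighted straight line is fitted to the binary responses in a window. The estimator is not a lattice variable, because it depends on the positions of the design points. The question is whether this dependence is strong enough to restore the usual expansion.

The answer is yes at the boundary and no in the interior, so the two regions exchange the roles they have in Chen & Qin (2002). We obtain the missing interior term for all undersmoothing bandwidths. For $h$ proportional to $n^{-\gamma}$, $1/3\le\gamma<1$, a range that contains the optimal bandwidth orders of Chen & Qin, we determine its size. It is of order $(nh)^{-1/2}$ if $m(x)$ is rational. If $m(x)$ is irrational with irrationality exponent $\mu$, its peaks have size $(nh)^{-1/2-1/\mu+o(1)}$. It is never $o\{(nh)^{-1}\}$. Along a non-linear stretch of the curve with non-zero slope, it changes the optimal coverage error by a logarithmic factor.

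Oscillating terms for lattice sums go back to Esseen (1945), and Brown et al. (2002) studied their effect on binomial intervals. Two papers are closest to ours in technique. Götze & van Zwet (2006) found an oscillating term of order $n^{-1/2}$ for a self-normalized symmetric binomial variable with a random number of trials. We borrow their use of Poisson summation, and our rational case is an analogue of their result. Decrouez & Hall (2013) gave upper bounds for the lattice term of a sum of sample means, in terms of the Diophantine type of a ratio of sample sizes; see also Bobkov (2018). The expansions of Götze & van Zwet and of Decrouez & Hall have remainder $O(n^{-1})$. Here the lattice is partly smoothed by a quadratic term peculiar to the local linear fit. We go below the reciprocal of the effective sample size, and obtain exact exponents and two-sided bounds for the constant.

Section 2 defines the intervals. Section 3 states the results on their coverage, and section 4 contains the proofs.

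## 2. Confidence intervals

Let $(X_i,Y_i)$, $1\le i\le n$, be independent and identically distributed, with $Y_i\in\{0,1\}$ and $m(x)=P(Y_i=1\mid X_i=x)$. The design points have a density $f$ on $[0,\infty)$. With the uniform kernel, the smoother uses the observations in the window $[x-ch,x+h]$. Here $c=1$ at an interior point, while $c\in[0,1)$ is fixed at a boundary point $x=ch$.

Sums and averages over $i$ are taken over this window. Let $N$ be the number of design points in it, and put $S=\sum Y_i$, $U_i=(X_i-x)/h$ and $s^2=N^{-1}\sum(U_i-\bar U)^2$. The local linear estimator is

$$\hat m(x)=\bar Y-\bar U\hat\beta,\qquad \hat\beta=(Ns^2)^{-1}\sum(U_i-\bar U)Y_i. \tag{1}$$

Fix a nominal coverage $\alpha\in(0,1)$. Let $z$ be the $(1+\alpha)/2$-quantile of the standard normal law and $\phi$ its density. We consider

$$I_\alpha=\hat m(x)\pm z(\hat V_\nu/N)^{1/2},\qquad \nu=1\text{ or }2, \tag{2}$$

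where

$$\hat V_1=\Big\{1+\frac{3(1-c)^2}{(1+c)^2}\Big\}\frac1N\sum\{Y_i-\hat m(x)\}^2,\qquad \hat V_2=\frac1N\sum\Big\{1-\frac{\bar U(U_i-\bar U)}{s^2}\Big\}^2\hat e_i^2,$$

and $\hat e_i=Y_i-\bar Y-\hat\beta(U_i-\bar U)$. For $N\le2$ the interval may be defined arbitrarily. The choice $\nu=1$ gives the interval of Chen & Qin (2002) with the uniform kernel, and $\nu=2$ gives the sandwich interval.

As $Y_i^2=Y_i$, we have

$$N^{-1}\sum\hat e_i^2=\bar Y(1-\bar Y)-s^2\hat\beta^2,\qquad N^{-1}\sum(U_i-\bar U)(Y_i-\bar Y)^2=(1-2\bar Y)s^2\hat\beta.$$

Hence, when $c=1$, both variance estimators have the form

$$\hat V_\nu=\bar Y(1-\bar Y)+q_\nu(\bar U,\hat\beta), \tag{3}$$

where $q_\nu$ is a quadratic form whose coefficients are smooth functions of the averages of $U_i^j$ and $Y_iU_i^j$, $j\le4$.

The following conditions are in force throughout:

(i) $h$ is non-random, $nh\to\infty$ and $nh^5\to0$;

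(ii) $f$ and $m$ are twice continuously differentiable, $f>0$ and $0<m<1$, on a neighbourhood in $[0,\infty)$ of each point considered (of the origin, when $x=ch$).

We write

$$p=m(x),\qquad \sigma^2=p(1-p),\qquad \lambda=EN\sim(1+c)nhf(x),\qquad \rho_n=nh^5+h^2+(nh)^{-1}.$$

Further, $e(t)=\exp(2\pi it)$, $\psi(t)=\lfloor t\rfloor-t+\frac12$, and $\|t\|$ is the distance from $t$ to the nearest integer.

## 3. Coverage accuracy

We begin with the interior. The roots of $(G-Np)^2=z^2G(N-G)/N$ are

$$G_\pm(N)=\frac{N}{N+z^2}\Big\{Np+\frac{z^2}2\pm z\big(N\sigma^2+z^2/4\big)^{1/2}\Big\}. \tag{4}$$

Let $Z_1$ and $Z_2$ be independent standard normal variables, and define

$$\xi=(\xi_1,\xi_2)=\Big(\frac{\lambda h^2}{3}\Big)^{1/2}\Big(\frac{f'(x)}{f(x)},\frac{m'(x)}{\sigma}\Big),\qquad Z=\sigma(Z_1+\xi_1)(Z_2+\xi_2).$$

A Gaussian integration gives, with $s_r=2\pi\sigma r$,

$$\chi_r:=E\,e(rZ)=(1+s_r^2)^{-1/2}\exp\Big\{\frac{is_r\xi_1\xi_2-s_r^2|\xi|^2/2}{1+s_r^2}\Big\}. \tag{5}$$

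Finally put

$$\Omega_\pm=\lambda^{-1/2}\sum_{N\ge1}\phi\{\lambda^{-1/2}(N-\lambda)\}\,E\psi\{G_\pm(N)+Z\}, \tag{6}$$

where the expectation is over $Z$.

**Theorem 1**

*Assume (i) and (ii), and let $c=1$. For $\nu=1$ or $2$,*

$$P\{m(x)\in I_\alpha\}=\alpha-\{b_1nh^5+b_2h^2+b_3(nh)^{-1}\}+\frac{\phi(z)}{\sigma\sqrt\lambda}(\Omega_+-\Omega_-)+R_n, \tag{7}$$

*where $b_1=z\phi(z)f(x)m''(x)^2/(18\sigma^2)$, and $b_2$ and $b_3$ do not depend on $n$ or $h$. The remainder $R_n$ is $O(\rho_n)$ uniformly on compact intervals of $(0,\infty)$ on which (ii) holds. If $x$ is fixed and $m(x)$ is irrational, then $R_n=o(\rho_n)$.*

The $b_j$ are the coefficients of the formal Edgeworth expansion; the values of $b_2$ and $b_3$ will not be needed. The new term can be read from (1). We have $N\hat m(x)=S-N\bar U\hat\beta$, and $N\bar U\hat\beta$ behaves like $Z$. When $nh^3$ is bounded, $Z$ has the same order as the spacing of the integer $S$, so it blurs the lattice without erasing it.

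To describe the size of this term, recall two quantities attached to an irrational $p$ (see Schmidt, 1980). The irrationality exponent $\mu\in[2,\infty]$ is the supremum of those $t$ for which $|p-j/k|<k^{-t}$ for infinitely many fractions $j/k$. The Lagrange constant is

$$L=\limsup_{k\to\infty}(k\|kp\|)^{-1}.$$

By Hurwitz's theorem $L\ge\sqrt5$, and $p$ is called badly approximable if $L<\infty$. Let

$$\Delta_n=P\{m(x)\in I_\alpha\}-\alpha+b_1nh^5+b_2h^2+b_3(nh)^{-1}$$

be the error of the formal expansion.

**Theorem 2**

*Assume (ii) at a fixed $x>0$. Let $c=1$, $\nu=1$ or $2$, and $h=h_0n^{-\gamma}$ with $h_0>0$ and $1/3\le\gamma<1$. In the following formulae $\xi$ and $\chi_r$ denote their limits as $n\to\infty$.*

*(a) If $p=j/k$ in lowest terms, then $\sqrt\lambda\,\Delta_n=H(z\sigma\sqrt\lambda)+o(1)$, where*

$$H(t)=\frac{2\phi(z)}{\pi\sigma}\sum_{r=k,2k,\ldots}\frac{\exp\{-(\pi rz\sigma)^2/2\}}{r}\,\mathrm{Re}\big[\chi_r\,e\{rz^2(\tfrac12-p)\}\big]\sin(2\pi rt).$$

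*For either sign, $0<\limsup(\pm\sqrt\lambda\,\Delta_n)<\infty$.*

*(b) If $p$ is irrational, then*

$$\limsup_{n\to\infty}\frac{\log|\Delta_n|}{\log\lambda}=-\frac12-\frac1\mu, \tag{8}$$

*and, for either sign,*

$$\kappa L\le\limsup_{n\to\infty}(\pm\lambda\Delta_n)\le\kappa\Big(L+\frac4L\Big),\qquad \kappa=\frac{z\phi(z)\exp(-|\xi|^2/2)}{4\pi^2\sigma}\sum_{l\ge1}\frac{\sin(\pi l/3)}{l^2}. \tag{9}$$

The series in (9) equals $1.0149\ldots$, so $\kappa>0$. For these bandwidths, $nh[P\{m(x)\in I_\alpha\}-\alpha]$ therefore fails to converge, whatever the value of $m(x)$. No choice of $b_1,b_2,b_3$ gives an expansion of the usual form. The coverage error is $O\{(nh)^{-1}\}$ exactly when $m(x)$ is badly approximable. Such numbers include the quadratic irrationals but form a set of Lebesgue measure zero.

No irrational value escapes because the slopes $G_\pm'(\lambda)\approx p\pm z\sigma/(2\sqrt\lambda)$ move with $n$. On their way to $p$ they pass through every good rational approximation to $p$, and at each passage an edge of the acceptance region lines up with the lattice of values of $(N,S)$.

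We now turn to the boundary.

**Theorem 3**

*Assume (i) and (ii), and let $x=ch$ with $0\le c<1$. For $\nu=1$ or $2$ there are constants $d_1,d_2,d_3$ such that*

$$P\{m(x)\in I_\alpha\}=\alpha-\{d_1nh^5+d_2h^\nu+d_3(nh)^{-1}\}+o\{nh^5+h^\nu+(nh)^{-1}\}.$$

*An expansion of the same form holds, uniformly on compact intervals of $(0,\infty)$ on which (ii) holds, if the window $[x-ch,x+h]$ with a fixed $c<1$ is used at interior points.*

At the boundary $\bar U$ does not tend to zero, so the continuous variable $\sum Y_iU_i$ enters the linear part of the estimator. In parametric problems such a component is known to compensate for lattice ones (Bai & Rao, 1991; Babu, 1991). The second assertion shows that the interior oscillation is removed by moving the window off centre.

The last result concerns the choice of bandwidth, and involves no arithmetic assumption. For a non-degenerate compact interval $\mathcal X\subset(0,\infty)$ and a bandwidth common to all its points, let

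$$\mathrm{CE}_n=\sup_{x\in\mathcal X}|P\{m(x)\in I_\alpha\}-\alpha|.$$

**Theorem 4**

*Let $c=1$ and $\nu=1$ or $2$. Assume (i), that (ii) holds on $\mathcal X$, and that $m'$ does not vanish on $\mathcal X$.*

*(a) If $nh^3=O(1)$, then $\mathrm{CE}_n\asymp(nh)^{-1/2}$.*

*(b) If $m''$ is not identically zero on $\mathcal X$, then for every bandwidth sequence satisfying (i),*

$$\liminf_{n\to\infty}\ n^{2/3}(\log n)^{-5/3}\,\mathrm{CE}_n>0.$$

*The order $n^{-2/3}(\log n)^{5/3}$ is attained by $h=h_0(n^{-1}\log n)^{1/3}$ for every sufficiently large $h_0$.*

With $\nu=2$ and $h\asymp n^{-1/3}$, the error is thus $O(n^{-2/3})$ at the boundary, while $\mathrm{CE}_n\asymp n^{-1/3}$. With $\nu=1$ and $h\asymp n^{-1/2}$, the corresponding orders are $n^{-1/2}$ and $n^{-1/4}$. These are statements about orders, and the constants can be small. For example, $\kappa<0.003/\sigma$ when $\alpha=0.95$, so we do not claim that the oscillation dominates in moderate samples.

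## 4. Proofs

Put $\epsilon=\lambda^{-1/2}$, and let $C$ denote positive constants. For smooth functions $A=A_n$ on a Euclidean space, write $A=\mathcal O(\delta_n)$ if $A$ vanishes outside the ball of radius $C\log\lambda$ about the origin, and if $A$ and each of its derivatives, multiplied by any fixed polynomial, is uniformly $O(\delta_n)$. Normal densities are tacitly cut off smoothly between the radii $\log\lambda$ and $2\log\lambda$. The resulting errors are smaller than any power of $\epsilon$.

*Proof of theorem 1.* We allow $x=x_n$ to converge to a point at which (ii) holds. This gives the uniform statements by a subsequence argument. The smooth functions below also depend smoothly on $p$. Steps 1–3 are carried out for every $c\in[0,1]$, and include the case $x=ch$.

*Step 1: a local expansion.* Let

$$\mathbf w(u,y)=(1,y,u,yu,\ldots,u^4,yu^4)^T,\qquad W=\sum\mathbf w(U_i,Y_i)\in\mathbb Z^2\times\mathbb R^8.$$

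Thus $W_1=N$ and $W_2=S$. Let $(U,Y)$ have the law of $(U_i,Y_i)$ given that $X_i$ is in the window. Put $\mathbf w=\mathbf w(U,Y)$ and $\bar w=E\mathbf w$. Then $v=\epsilon(W-\lambda\bar w)$ has mean zero and covariance $\Sigma=E\mathbf w\mathbf w^T-(\lambda/n)\bar w\bar w^T$.

Let $w^0$ and $\Sigma^0$ be the values of $E\mathbf w$ and $E\mathbf w\mathbf w^T$ when $U$ is uniform on $[-c,1]$ and $Y$ is an independent Bernoulli$(p)$ variable. The matrix $\Sigma^0$ is non-singular. By (ii), $\Sigma=\Sigma^0+O(h)$ and $(\bar w-w^0)/h$ converges.

**Lemma 1**

*There are an odd polynomial $P_1$ and an even polynomial $P_2$, of bounded degrees and with convergent coefficients, with the following property. Let $\varphi=\phi_\Sigma(1+\epsilon P_1+\epsilon^2P_2)$, where $\phi_\Sigma$ is the $N(0,\Sigma)$ density. Then the law of $W$ is within $o(\epsilon^2)$ in total variation of the signed measure with density $\epsilon^{10}\varphi(v)$ relative to counting measure times Lebesgue measure on $\mathbb Z^2\times\mathbb R^8$.*

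*Proof of lemma 1.* For a small $c_1>0$, the event $\mathcal D=\{\min(S,N-S)\ge c_1\lambda\}$ fails with probability exponentially small in $\lambda$. Consider $\Psi(\mathbf t)=E\{\exp(i\mathbf t^TW);\mathcal D\}$ on $[-\pi,\pi]^2\times\mathbb R^8$, and let $\mathbf t'$ consist of the last eight coordinates of $\mathbf t$.

For at least one $y\in\{0,1\}$, the non-constant coefficients of the quartic $u\mapsto\mathbf t^T\mathbf w(u,y)$ have norm at least $|\mathbf t'|/3$. The conditional densities of $U$ given $Y=y$ are bounded in $C^1[-c,1]$. Van der Corput's estimate for polynomial phases (Stein & Wainger, 2001, prop. 2.1) gives, for that $y$,

$$|E\{\exp(i\mathbf t^T\mathbf w)\mid Y=y\}|\le C|\mathbf t'|^{-1/4}.$$

Conditioning on $(N,S)$, we obtain $|\Psi(\mathbf t)|\le(C|\mathbf t'|^{-1/4})^{c_1\lambda}$ for $|\mathbf t'|>K$, with $K$ a large constant. The integral of $|\Psi|$ over this region is exponentially small.

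On $|\mathbf t'|\le K$ we may replace $\Psi$, with exponentially small error, by

$$[1+(\lambda/n)\{E\exp(i\mathbf t^T\mathbf w)-1\}]^n.$$

On this compact set $1-E\cos(\mathbf t^T\mathbf w)\ge|\mathbf t|^2/C$. Indeed, the density of $(U,Y)$ is bounded below, $\Sigma^0$ is non-singular, and $\mathbf t^T\mathbf w(u,y)\in2\pi\mathbb Z$ for all $(u,y)$ only if $\mathbf t=0$. The displayed function therefore has modulus at most $\exp(-\lambda|\mathbf t|^2/C)$, and only $|\mathbf t|\le\epsilon\log\lambda$ matters.

There its logarithm is $\lambda$ times a function whose derivatives of every order converge. Taylor expansion through the fourth cumulants and Fourier inversion show that the density of $W$ on $\mathcal D$ is $\epsilon^{10}\{\varphi(v)+O(\epsilon^3)\}$, uniformly. On $|v|\le2\log\lambda$ the total error is $O(\epsilon^3\log^{10}\lambda)$. The complement is negligible by Bernstein's inequality. ∎

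*Step 2: summation over the lattice.* Regard $\hat m$ and $\hat V_\nu$ as functions of $w=W/\lambda$. They are homogeneous of degree zero, and

$$\hat m(w)=\frac{w_5w_2-w_3w_4}{w_1w_5-w_3^2}.$$

The interval covers $p$ when $|T|\le z$, where

$$T=\epsilon^{-1}t(\bar w+\epsilon v),\qquad t(w)=w_1^{1/2}\{\hat m(w)-p\}\hat V_\nu(w)^{-1/2}.$$

The function $t$ is smooth near $w^0$, with $t(w^0)=0$ and $\partial_2t(w^0)>0$. By the implicit function theorem, on the support of $\varphi$ the event $|T|\le z$ is $g_-\le S\le g_+$. Here $g_\pm$ are functions of the other nine coordinates, and the derivatives of $\epsilon g_\pm$ with respect to $v$, of each positive order, are bounded.

Let $\psi_2(t)=\sum_{r\ge1}\cos(2\pi rt)/(2\pi^2r^2)$. For a smooth, compactly supported $F$, the Euler–Maclaurin formula gives

$$\sum_{S\le g}F(S)=\int_{-\infty}^gF+\psi(g)F(g)+\psi_2(g)F'(g)+O\Big(\int|F'''|\Big).$$

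Apply this to the density in lemma 1. The set on which $g_-$ is an integer is null, as (13) below shows for $c=1$ and the proof of theorem 3 shows for $c<1$. In the integral term, Poisson summation replaces the sum over $N$ by an integral, with error smaller than any power of $\epsilon$. Hence

$$P\{m(x)\in I_\alpha\}=\mathcal E+\epsilon(D_+-D_-)+o(\epsilon^2),\qquad \mathcal E=\int_{|T|\le z}\varphi(v)\,dv, \tag{10}$$

where

$$D_\pm=\epsilon\sum_N\int\big[\psi(g_\pm)\varphi+\epsilon\psi_2(g_\pm)\partial_2\varphi\big]_{S=g_\pm}\,dv_3\cdots dv_{10}. \tag{11}$$

*Step 3: the formal expansion.* Let $\ell_n$ stand for various convergent sequences whose limits do not depend on the bandwidth sequence. Put $\delta=t(\bar w)/\epsilon$ and $\sigma_T^2=t'(\bar w)\Sigma t'(\bar w)^T$.

The number $\hat m(\bar w)$ is the intercept of the population least squares line of $m(x+hU)$ on $U$. So $\hat m(\bar w)-p=\ell_nh^2$ and $\delta=\ell_nh^2/\epsilon\to0$. For $c=1$, more precisely, $\epsilon\delta/h^2\to m''(x)/(6\sigma)$.

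The derivative of $\hat m$ at $\bar w$ in the direction $\mathbf w$ is $1-EU\,(U-EU)/\mathrm{var}(U)$ times the population residual. Its second moment is exactly $\hat V_2(\bar w)$. The other terms of $t'(\bar w)$ carry the factor $\hat m(\bar w)-p$, and $t'(\bar w)\bar w=t(\bar w)/2$ by homogeneity. Thus

$$\sigma_T^2=\hat V_2(\bar w)/\hat V_\nu(\bar w)+\ell_nh^2.$$

The ratio is 1 if $\nu=2$. If $\nu=1$ and $c=1$ it is $1+\ell_nh^2$ by (3), because $\bar U$ and $\hat\beta$ evaluated at $\bar w$ have the form $\ell_nh$. If $\nu=1$ and $c<1$ it is $1+\ell_nh$, because $\hat V_1(w^0)=\hat V_2(w^0)$.

As in Bhattacharya & Ghosh (1978), take $u=T-\delta$ as a variable in place of $v_2$, expand in $\epsilon$ with $\bar w,\Sigma,P_1,P_2$ held fixed, and integrate out the other variables. Under $\varphi$, the density of $u$ is

$$\sigma_T^{-1}\phi(u/\sigma_T)\{1+\epsilon p_1(u)+\epsilon^2p_2(u)\}+O(\epsilon^3)$$

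uniformly on compact sets, where $p_1$ and $p_2$ are polynomials with convergent coefficients. The substitution $(v,\epsilon)\mapsto(-v,-\epsilon)$ preserves $\varphi$ and changes the sign of $u$, so $p_1$ is odd. Integrating over $[-z-\delta,z-\delta]$ gives

$$\mathcal E=\alpha-\{z\phi(z)+o(1)\}\delta^2-\{z\phi(z)+o(1)\}(\sigma_T^2-1)+\ell_n\epsilon\delta+\ell_n\epsilon^2. \tag{12}$$

For $c=1$ this is $\alpha-\{b_1nh^5+b_2h^2+b_3(nh)^{-1}\}+o(\rho_n)$, with the stated $b_1$.

*Step 4: an exact form for $g_\pm$.* From now on $c=1$. Near $w^0$, use the coordinates $(w_1,\bar Y,\bar U,\hat\beta,w_5,\ldots,w_{10})$. By (1) and (3), the equation $T=\pm z$ reads

$$\bar Y=p+\bar U\hat\beta+\zeta\{\bar Y(1-\bar Y)+q_\nu(\bar U,\hat\beta)\}^{1/2},\qquad\zeta=\pm zN^{-1/2}.$$

Treat $\zeta$ as a free small parameter. The solution $\bar Y=\Gamma$ is a smooth function of $\zeta$ and the other coordinates. Let $\Gamma_0$ be its value at $\bar U=\hat\beta=0$, which is $G_\pm(N)/N$ when $\zeta=\pm zN^{-1/2}$.

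The function $\Gamma-\Gamma_0-\bar U\hat\beta$ vanishes when $\zeta=0$. It also vanishes, together with its first derivatives in $(\bar U,\hat\beta)$, when $\bar U=\hat\beta=0$. By Taylor's formula there are smooth functions $\Gamma_1,\Gamma_2,\Gamma_3$ such that

$$\Gamma-\Gamma_0=\bar U\hat\beta+\zeta(\Gamma_1\bar U^2+\Gamma_2\bar U\hat\beta+\Gamma_3\hat\beta^2)=(\bar U+\zeta\Gamma_3\hat\beta/\omega)(\omega\hat\beta+\zeta\Gamma_1\bar U),$$

where $\omega$ is the root near 1 of $\omega+\zeta^2\Gamma_1\Gamma_3/\omega=1+\zeta\Gamma_2$. Define

$$a_1=\sqrt{3N}\,(\bar U+\zeta\Gamma_3\hat\beta/\omega),\qquad a_2=\sigma^{-1}\sqrt{N/3}\,(\omega\hat\beta+\zeta\Gamma_1\bar U).$$

Then, without remainder,

$$g_\pm=G_\pm(N)+\sigma a_1a_2. \tag{13}$$

Consider the map $v\mapsto(v_1,T,a_1-\xi_1,a_2-\xi_2,v_5,\ldots,v_{10})$. Up to a translation it is $\epsilon^{-1}$ times a smooth function of $(\bar w+\epsilon v,\epsilon)$. Put $\eta=\epsilon+h^2/\epsilon$, so that $\eta\to0$, $h\le\eta$ and $\epsilon\eta=O(\rho_n)$. At $\bar w$ we have

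$$\bar U=hf'(x)/\{3f(x)\}+O(h^2),\qquad\hat\beta=hm'(x)+O(h^2).$$

So the value of the map at $v=0$ is $O(\eta)$. Its derivative is $\Lambda+O(h+\epsilon+\epsilon|v|)$ and its higher derivatives are $O(\epsilon)$, where

$$\Lambda v=\big(v_1,\ (v_2-pv_1)/\sigma,\ \sqrt3\,v_3,\ \sqrt3\,(v_4-pv_3)/\sigma,\ v_5,\ldots,v_{10}\big).$$

Under $N(0,\Sigma^0)$ the first four components of $\Lambda v$ are independent standard normal variables. Also $\varphi=\phi_{\Sigma^0}+\mathcal O(\eta)$.

Make this change of variables in (11). Restriction to the surface $T=\pm z$ contributes the factor $\partial T/\partial v_2$, whose leading term is $1/\sigma$. After integrating out $v_5,\ldots,v_{10}$ we obtain

$$D_\pm=\epsilon\sum_N\int_{\mathbb R^2}\big[\psi(g_\pm)A_1(v_1,a-\xi)+\epsilon\psi_2(g_\pm)A_2(v_1,a-\xi)\big]\,da. \tag{14}$$

Here $v_1=\epsilon(N-\lambda)$, $g_\pm$ is given by (13), $A_2=\mathcal O(1)$, and

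$$A_1(y_0,y_1,y_2)=\sigma^{-1}\phi(z)\phi(y_0)\phi(y_1)\phi(y_2)+\mathcal O(\eta).$$

The Gaussian part of $A_1$ contributes $\sigma^{-1}\phi(z)\Omega_\pm$.

*Step 5: the remainder.* From (4),

$$\begin{aligned}G_\pm(\lambda)&=\lambda p\pm z\sigma\sqrt\lambda+z^2(\tfrac12-p)+O(\epsilon),\\ \theta_\pm:=G_\pm'(\lambda)&=p\pm\tfrac12z\sigma\epsilon+O(\epsilon^3),\\ G_\pm''(\lambda)&=\mp\tfrac14z\sigma\epsilon^3+O(\epsilon^5),\end{aligned} \tag{15}$$

and $G_\pm^{(l)}(\lambda)=O(\lambda^{1/2-l})$ for $l\ge2$. We drop the subscript $\pm$ when either sign may be taken. Define

$$\Theta_r(B)=\epsilon\sum_NB\{\epsilon(N-\lambda)\}\,e\{rG(N)\}.$$

**Lemma 2**

*Let $B=\mathcal O(1)$. Then $\Theta_r(B)=O(1)$ uniformly in $r$. For each fixed $K$, uniformly in $1\le r\le K\sqrt\lambda$,*

$$\Theta_r(B)=O\{(1+\sqrt\lambda\,\|r\theta\|)^{-10}\}.$$

*In the same range, if $j$ is an integer nearest to $r\theta$,*

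$$\Theta_r(\phi)=e\{rG(\lambda)-j\lambda\}\exp\{-2\pi^2\lambda(r\theta-j)^2\}+O(r\epsilon).$$

*Proof of lemma 2.* The first assertion is immediate. Write $G(\lambda+y/\epsilon)=G(\lambda)+\theta y/\epsilon+\epsilon\tilde G(y)$. On the support of $B$, the function $\tilde G$ and each of its derivatives is $O(1+y^2)$. Poisson summation gives

$$\Theta_r(B)=\sum_{j\in\mathbb Z}e\{rG(\lambda)-j\lambda\}\int B(y)\,e\{r\epsilon\tilde G(y)\}\,e\{\sqrt\lambda(r\theta-j)y\}\,dy.$$

For $r\epsilon\le K$ we have $B\,e(r\epsilon\tilde G)=B+\mathcal O(r\epsilon)=\mathcal O(1)$. The remaining assertions follow by repeated integration by parts and the formula for the Fourier transform of $\phi$. ∎

If $A=\mathcal O(1)$, then uniformly in $r\ge1$ and $\xi$,

$$B_r(y):=r\int_{\mathbb R^2}e(r\sigma a_1a_2)A(y,a-\xi)\,da=\mathcal O(1).$$

Indeed, two integrations by parts bound the integral over $a_2$ by $C(1+r|a_1|)^{-2}$, whose integral over $a_1$ is $O(1/r)$. The same argument applies after differentiating in $y$ and multiplying by a polynomial in $y$.

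Now insert into (14) the series for $\psi_2$ and the boundedly convergent series $\psi(t)=\sum_{r\ge1}\sin(2\pi rt)/(\pi r)$, valid for non-integer $t$. We find that $|D_\pm-\sigma^{-1}\phi(z)\Omega_\pm|$ is bounded by two sums of the form

$$\eta\sum_{r\ge1}r^{-2}|\Theta_r(B_r)|.$$

By lemma 2 these are $O(\eta)$. If $p$ is fixed and irrational, then $\|r\theta\|\to\|rp\|>0$ for each $r$. In that case each $\Theta_r(B_r)$ tends to zero, and the sums are $o(\eta)$ by dominated convergence. Since $\epsilon\eta=O(\rho_n)$, the theorem follows from (10) and (12). ∎

*Proof of theorem 2.* We first show that $\Omega$ is governed by a single fraction. Let $Q=\lambda^{2/5}$. Call a reduced fraction $j/k$ *admissible* for $\theta$ if $1\le k\le Q$ and $|k\theta-j|\le2/Q$. By Dirichlet's theorem there is always one that satisfies the stronger bound $|k\theta-j|\le1/Q$; call it a *Dirichlet fraction*. For an admissible fraction put

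$$\vartheta=kG(\lambda)-j\lambda,\qquad\tau=\sqrt\lambda\,(k\theta-j).$$

**Lemma 3**

*As $\lambda\to\infty$, uniformly in $\xi$, in $p$ in compact subsets of $(0,1)$, and in the admissible fraction,*

$$\Omega=M+O\Big(\frac1{kQ}\Big)+o(\epsilon),\qquad M=\mathrm{Im}\sum_{l\ge1}\frac{\chi_{lk}}{\pi lk}\,e(l\vartheta)\exp(-2\pi^2l^2\tau^2). \tag{16}$$

*Proof of lemma 3.* We have $\Omega=\mathrm{Im}\sum_{r\ge1}\chi_r\Theta_r(\phi)/(\pi r)$, and $|\chi_r|\le C/r$ by (5). The terms with $r>K\sqrt\lambda$ contribute at most $C\epsilon/K$, where $K$ is arbitrarily large. By lemma 2, the terms with $r\le K\sqrt\lambda$ and $\|r\theta\|\ge1/(4k)$ contribute $O(\epsilon^2)$ for fixed $K$, because $\sqrt\lambda/k\ge\lambda^{1/10}$. It remains to treat those $r$ with $\|r\theta\|<1/(4k)$.

If $r\le Q/4$ is not a multiple of $k$, then

$$\|r\theta\|\ge\frac1k-\frac{2r}{kQ}\ge\frac1{2k}.$$

Applied to differences, this also shows that integers with $\|r\theta\|<1/(4k)$ are at least $k/4$ apart. Those exceeding $Q/4$ therefore contribute $O\{1/(kQ)\}$.

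For $r=lk\le Q/4$ we have $|r\theta-lj|\le1/2$, and lemma 2 gives

$$\Theta_r(\phi)=e(l\vartheta)\exp(-2\pi^2l^2\tau^2)+O(r\epsilon).$$

These errors add up to $O(k^{-1}\epsilon\log\lambda)=O\{1/(kQ)\}$. Finally, the terms of $M$ with $lk>Q/4$ add up to $O\{1/(kQ)\}$. ∎

For the bandwidths of theorem 2, $\xi$ converges and $\rho_n\asymp\epsilon^2$. Writing $\lambda=\lambda_n$, we also have $\lambda_n\to\infty$ and $\lambda_{n+1}-\lambda_n=O(h)\to0$.

*Part (a).* The fraction $j/k=p$ is eventually admissible for both signs. By (15),

$$\tau_\pm\to\pm kz\sigma/2,\qquad\vartheta_\pm=k\{z^2(\tfrac12-p)\pm z\sigma\sqrt\lambda\}+o(1).$$

The formula for $H$ follows from (7) and (16).

Suppose that $H$ vanished identically. Since $\chi_r\ne0$ and $\arg\chi_r\to0$, we would have $\cos(lt)\to0$ as $l\to\infty$, with $t=2\pi kz^2(\frac12-p)$. This contradicts $\cos 2lt=2\cos^2lt-1$. So $H$ is continuous, periodic, of mean zero and not identically zero. The points $z\sigma\sqrt{\lambda_n}$ tend to infinity with vanishing gaps, which proves (a).

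*Part (b): preliminaries.* As $p$ is irrational and $\theta\to p$, the denominators of admissible fractions tend to infinity. By (5), $\chi_r\sim\exp(-|\xi|^2/2)/(2\pi\sigma r)$ as $r,n\to\infty$. Hence

$$M=\frac{\exp(-|\xi|^2/2)}{2\pi^2\sigma k^2}\big[\mathrm{Cl}(\vartheta,\tau)+o\{\exp(-2\pi^2\tau^2)\}\big], \tag{17}$$

where

$$\mathrm{Cl}(\vartheta,\tau)=\sum_{l\ge1}l^{-2}\sin(2\pi l\vartheta)\exp(-2\pi^2l^2\tau^2).$$

The function $\mathrm{Cl}(\cdot,0)$ is odd and has derivative $-2\pi\log|2\sin\pi\vartheta|$, so it is largest at $\vartheta=1/6$. Since $\mathrm{Cl}(\vartheta,\tau)=E\,\mathrm{Cl}(\vartheta+\tau Z_1,0)$, we have $|\mathrm{Cl}(\vartheta,\tau)|\le\mathrm{Cl}(1/6,0)$. The constant $\kappa$ is defined so that

$$\frac{\phi(z)}{\sigma\epsilon}\cdot\frac{\exp(-|\xi|^2/2)}{2\pi^2\sigma k^2}\,\mathrm{Cl}(1/6,0)=\kappa u,\qquad u:=\frac{2}{z\sigma\epsilon k^2}. \tag{18}$$

The remainder in (16) is always $O(\epsilon^{4/5})$. If $\mu\le3$ it is $o(\epsilon)$. Indeed, in that case eventually $k^{-7/2}\le|p-j/k|\le C/Q$, so that $kQ\ge\lambda^{18/35}/C$.

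*Upper bounds.* Let $\mu<\mu'<\infty$. Eventually

$$k^{-\mu'}\le|p-j/k|\le C\epsilon(1+|\tau|).$$

Hence $|M|\le Ck^{-2}\exp(-2\pi^2\tau^2)\le C\epsilon^{2/\mu'}$. The remainder in (16) obeys the same bound, so $\Delta_n=O(\epsilon^{1+2/\mu'})$. This is the upper bound in (8). For $\mu=\infty$ that bound follows from $\Omega=O(1)$.

Now let $L<\infty$, so that $\mu=2$. Admissible fractions for $\theta_\pm$ satisfy

$$j_\pm/k_\pm=p\pm z\sigma\epsilon/2+o(\epsilon). \tag{19}$$

The corresponding numbers $u_\pm$ in (18) are therefore at most $L+o(1)$. The two fractions are distinct, so $1/(k_+k_-)\le z\sigma\epsilon\{1+o(1)\}$, that is, $u_+u_-\le4+o(1)$. As $L>2$, it follows that $u_++u_-\le L+4/L+o(1)$. With (7) and (16)–(18), this proves the upper bound in (9).

*Lower bounds.* Take any sequence of reduced fractions $j/k$ with $k\to\infty$ and $|p-j/k|\le k^{-2}$. If $\mu>3$, require also $|p-j/k|\le k^{-3}$. We claim that, for either sign and any $\kappa'<\kappa$, infinitely many of these fractions have an index $n$ for which

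$$\epsilon\sim\frac{2|p-j/k|}{z\sigma}\qquad\text{and}\qquad\pm\lambda\Delta_n\ge\frac{\kappa'}{k^2|p-j/k|}. \tag{20}$$

Passing to a subsequence, suppose that $j/k>p$. In the opposite case the roles of $G_+$ and $G_-$ are exchanged. Choose $\lambda_*\to\infty$ with $G_+'(\lambda_*)=j/k$. For a small fixed $t_0>0$, let

$$J=[\lambda_*,\lambda_*(1+t_0/k)].$$

For real $\lambda\in J$, (15) gives the first relation in (20). In particular $\epsilon=O(k^{-2})$, and $\epsilon=O(k^{-3})$ if $\mu>3$. Thus the remainder in (16) is $o(k^{-2})$ on $J$, for both signs and every admissible fraction. Also $|k\theta_+-j|\le Ct_0\epsilon$ on $J$. So $j/k$ is admissible for $\theta_+$ throughout $J$, with $|\tau_+|\le Ct_0$.

We must prevent $\Omega_-$ from cancelling $\Omega_+$. Among the Dirichlet fractions for $\theta_-$ at all points of $J$, let $j'/k'$ have the least denominator. Along a subsequence either $k'/k\to\infty$ or $k'=O(k)$. In the latter event $k'\theta_-$ varies by $O(\epsilon)$ over $J$, so $j'/k'$ is admissible throughout $J$. We may therefore assume that one of three cases holds.

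1. $k'/k\to\infty$. Then $\Omega_-=o(k^{-2})$ on $J$, by (16).
2. $j'/k'=j/k$. Then $\tau_-\sim-z\sigma k$ by (15), and again $\Omega_-=o(k^{-2})$ on $J$.
3. $k'=O(k)$ and $j'/k'\ne j/k$.

Consider case 3, and fix integers $(l,l')\ne(0,0)$. Then $|lk-l'k'|\to\infty$. To see this, note that

$$(lk-l'k')p-(lj-l'j')=l(kp-j)-l'(k'p-j')\to0.$$

If $lk-l'k'$ were bounded along a subsequence, the irrationality of $p$ would eventually force $lk=l'k'$ and $lj=l'j'$. This would give $j/k=j'/k'$, which is excluded.

By (15), the second derivative of $l\vartheta_++l'\vartheta_-$ with respect to $\lambda$ is

$$-\tfrac14z\sigma\epsilon^3(lk-l'k')+O(k\epsilon^5).$$

Van der Corput's inequality $|\int_Je(F)|\le C(\min_J|F''|)^{-1/2}$ (Stein, 1993, ch. VIII) now yields

$$\Big|\frac1{|J|}\int_Je(l\vartheta_++l'\vartheta_-)\,d\lambda\Big|\le\frac{Ck\lambda_*^{-1/4}}{t_0\,|lk-l'k'|^{1/2}}\to0.$$

By Weyl's criterion, $(\vartheta_+,\vartheta_-)$ becomes uniformly distributed modulo 1 as $\lambda$ ranges over $J$. The same estimate with $l'=0$ shows that $\vartheta_+$ does so in cases 1 and 2.

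We can thus choose $\lambda\in J$ with $\vartheta_+\to1/6$ modulo 1 and, in case 3, $\vartheta_-\to-1/4$ modulo 1. The derivatives of these phases are $O(1/Q)$, while $|J|\to\infty$ and $\lambda_{n+1}-\lambda_n\to0$. So we may take $\lambda=\lambda_n$ for some $n$.

In case 3 the term $l=1$ determines the sign in (17), since $\sum_{l\ge2}l^{-2}<1$. Hence $M_-<0$, whatever the value of $\tau_-$. In all three cases, therefore,

$$\Omega_+-\Omega_-\ge M_+-o(k^{-2}).$$

For small $t_0$, (7), (17), (18) and the continuity of $\mathrm{Cl}$ give (20) with the plus sign. Choosing the phases $-1/6$ and $1/4$ gives the minus sign.

For the lower bound in (9), choose the fractions so that $1/(k^2|p-j/k|)\to L$. When $\mu>3$, the extra requirement makes this automatic, with $L=\infty$. This also gives the lower bound in (8) when $\mu=2$. When $\mu>2$, choose the fractions with $|p-j/k|\le k^{-\mu'}$, where $2<\mu'<\mu$, and $\mu'\ge3$ if $\mu>3$. Then (20) gives

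$$|\Delta_n|\ge\epsilon k^{-2}/C\ge\epsilon^{1+2/\mu'}/C$$

infinitely often. Letting $\mu'\uparrow\mu$ completes the proof. ∎

*Proof of theorem 3.* Steps 1–3 in the proof of theorem 1 apply, and (12) has the asserted form. By (10) it suffices to show that $D_\pm=o(\epsilon)$.

Implicit differentiation, using the formula for $\hat m(w)$, gives

$$\frac{\partial(\epsilon g_\pm)}{\partial v_4}=-\frac{\partial_4t}{\partial_2t}\to\frac{w_3^0}{w_5^0}$$

uniformly on the support of the integrand in (11). The limit is non-zero, because $w_3^0=(1-c)/2$. The higher derivatives of $\epsilon g_\pm$ are bounded. The functions $\psi$ and $\psi_2$ are periodic with mean zero, so they have bounded periodic antiderivatives of every order. Each integration by parts in $v_4$ thus gains a factor $\epsilon$ in (11). Two such steps give $D_\pm=O(\epsilon^2)$. ∎

*Proof of theorem 4.* Uniformly on $\mathcal X$ we have $\lambda\asymp nh$ and $|\xi|^2\asymp nh^3$. By (5),

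$$|\Omega_\pm|\le C\sum_{r\ge1}|\chi_r|/r\le C\exp(-nh^3/C).$$

Theorem 1 then gives

$$\mathrm{CE}_n\le C(nh)^{-1/2}\exp(-nh^3/C)+C\rho_n.$$

This proves the upper bounds in (a) and (b).

For the lower bounds, fix $x_0$ inside $\mathcal X$ with $m(x_0)=j/k$ in lowest terms. Take $k$ so large that $kz\sigma\ge3$ and $2\pi k\sigma\ge3$ on $\mathcal X$. By (5), $|\chi_{lk}|\le1.1|\chi_k|/l$ for all $l\ge1$. Let $\lambda_0$ and $\sigma_0$ be the values of $\lambda$ and $\sigma$ at $x_0$. For $|y|\le1$, define $x$ near $x_0$ by

$$k\,m(x)-j=(y-kz\sigma_0/2)\lambda_0^{-1/2}.$$

By (15), $j/k$ is admissible for both signs, and uniformly in $y$,

$$\tau_+=y+o(1),\qquad\tau_-=y-kz\sigma_0+o(1),\qquad\vartheta_+=\lambda_0^{1/2}\{y+kz\sigma_0/2+o(1)\}.$$

The argument of $\chi_k$ given by (5) is continuous in $y$, and is $O(nh^3)=o(\lambda_0^{1/2})$. By the intermediate value theorem, some $y$ has $\chi_ke(\vartheta_+)=i|\chi_k|$. At that point,

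$$M_+\ge0.29\,\frac{|\chi_k|}{\pi k}\exp(-2\pi^2\tau_+^2),\qquad|M_-|\le2\,\frac{|\chi_k|}{\pi k}\exp(-2\pi^2\tau_-^2).$$

Since $|\tau_+|\le1+o(1)$ and $|\tau_-|\ge2-o(1)$, we get $M_+-M_-\ge|\chi_k|/C$. From (5), (7) and (16),

$$\mathrm{CE}_n\ge C^{-1}(nh)^{-1/2}\exp(-Cnh^3)-C(nh)^{-9/10}-C\rho_n. \tag{21}$$

This completes (a).

For (b), choose $c_0>0$ with $Cc_0<1/10$, where $C$ is the constant in (21). It is enough to treat three kinds of subsequence.

If $nh^3\le1$, then (a) gives $\mathrm{CE}_n\ge n^{-1/3}/C$.

If $1<nh^3\le c_0\log n$, then $nh=n^{2/3+o(1)}$ and $\rho_n=n^{-2/3+o(1)}$. In this case (21) gives $\mathrm{CE}_n\ge n^{-1/2}$ eventually.

If $nh^3>c_0\log n$, fix $x\in\mathcal X$ such that $m''(x)\ne0$ and $m(x)$ is a quadratic irrational. Such a point exists because $m'\ne0$ and quadratic irrationals are dense. Relation (19), whose derivation did not use the form of $h$, shows that admissible fractions have $k^{-2}=O(\epsilon)$. Lemma 3 then gives $\Omega_\pm=O(\epsilon)$. Here $\rho_n\sim nh^5$ and $\epsilon^2=o(nh^5)$. By theorem 1, the coverage error at $x$ is asymptotic to $-b_1nh^5$, with $b_1>0$. Finally,

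$$nh^5\ge c_0^{5/3}n^{-2/3}(\log n)^{5/3},$$

which proves (b). ∎
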